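\documentclass[a4paper,12pt]{amsart}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\ml}{\mathrm{ML}}
\newcommand{\ind}[1]{\mathbb{I}\{#1\}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{condition}[theorem]{Condition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title[Stratified debiasing and multilevel Monte Carlo]
{Stratified debiasing and multilevel Monte Carlo: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Vihola (\emph{Oper.\ Res.}, 2018) proved that unbiased estimators based
on stratified or residual sampling of the levels have the same limiting
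variance as multilevel Monte Carlo (MLMC). A short, self-contained proof
of this theorem is given. Conditioning on the sample sizes splits the
normalised variance of an unbiased estimator in two. One part equals the
limit exactly, and the other vanishes by dominated convergence. The same
calculation covers MLMC, and shows that an additional hypothesis in the
original statement is unnecessary.
\end{abstract}

\maketitle

\section{Introduction}

Multilevel Monte Carlo (MLMC) \citep{heinrich,giles} estimates an
expectation by spreading a fixed number of samples over a hierarchy of
approximations. The debiasing techniques of \citet{mcleish} and
\citet{rhee-glynn} choose the levels at random instead, which removes the
bias but adds variance. The main result of \citet[Theorem 19]{vihola} is
that the added variance is asymptotically negligible if the levels are
drawn by stratified or residual sampling.

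The original proof, the only one we are aware of, truncates the
estimators at a fixed level and interchanges the limits in the level and
in the sample size. Justifying the interchange takes a general covariance
formula, its evaluation for independently drawn levels, a comparison of
stratified with independent sampling and, for coupled levels, a specially
chosen subsequence of truncation points
\citep[Theorem 7, Examples 9--10, Proposition 16 and Lemma 29, in the
arXiv numbering]{vihola}.

The proof in this note needs none of these steps. Conditioning on the
sample sizes separates the noise of the samples from the noise of their
allocation. The first depends on the allocation only through the mean
sample sizes, so one calculation serves for the unbiased estimators and
for MLMC. The second is bounded by a single explicit series. Coupled
levels are handled by summation by parts, which turns the estimator into
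an orthogonal sum.

Several ingredients have precedents. That fine stratification leaves only
the expected conditional variance is a familiar principle
\citep[e.g.][Lemma 4.1]{ghs}, and \citet{zheng-glynn} prove a central
limit theorem for a different, post-stratified form of debiased MLMC.
Variances of stratified and residual sampling are computed draw by draw
in \citet{douc}. The observation that at most two strata straddle a given
level, and the treatment of rounding in MLMC, come from
\citet[Appendix D]{vihola}. For a single sample,
Lemma~\ref{lem:orth}~(ii) below is the second moment formula of
\citet[Theorem 1]{rhee-glynn}, whose summed-by-parts form appears in
\citet[Theorem 2.1]{kahale}. Both papers prove it through subsequences.
We use instead the orthogonality of increments of nested sample means, a
standard fact which also underlies multifidelity Monte Carlo \citep{pwg}.

Sections~\ref{sec:mlmc} and~\ref{sec:debias} define the estimators, and
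Section~\ref{sec:main} states the theorem with two by-products of the
proof. Section~\ref{sec:disc} comments on the scope of the argument. The
complete proof consists of Appendices~\ref{app:orth} and~\ref{app:proof},
and relies on none of the works cited.

Throughout, $a\wedge b$ is the minimum of $a$ and $b$, and $\ind{\cdot}$
is an indicator. We fix a probability distribution $(p_i)_{i\ge1}$, with
tails $\tilde p_i:=\sum_{k\ge i}p_k$ and distribution function
$F(i):=\sum_{k\le i}p_k$.

\section{Multilevel Monte Carlo}
\label{sec:mlmc}

Let $Y,Y_1,Y_2,\ldots$ be integrable with $\E Y_i\to\E Y$, put $Y_0:=0$,
and let $(\Delta_i)_{i\ge1}$ satisfy $\E\Delta_i=\E Y_i-\E Y_{i-1}$. Take
independent copies $(\Delta_i^{(j)})_{i\ge1}$, $j\ge1$, of this sequence.
Every estimator in this note has the form
\begin{equation}
  Z=\sum_{i:\,\mu_i>0}\frac1{\mu_i}\sum_{j=1}^{N_i}\Delta_i^{(j)},
  \qquad \mu_i:=\E N_i,
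  \label{eq:Z}
\end{equation}
where the sample sizes $N=(N_i)_{i\ge1}$ are independent of the copies,
and almost surely only finitely many of them are non-zero. In MLMC the
sample sizes are deterministic.

\begin{definition}[MLMC estimators]
For an integer $n\ge1$, the choices $N_i=\lfloor np_i\rfloor$ and
$N_i=\lfloor n\tilde p_i\rfloor$ in \eqref{eq:Z} define $Z^{(n)}_\ml$ and
$Z^{(n)}_{\Sigma,\ml}$, respectively.
\end{definition}

\section{Debiasing techniques}
\label{sec:debias}

The unbiased estimators obtain their sample sizes from $n$ random levels.

\begin{definition}[Stratified and residual sampling estimators]
\label{def:unbiased}
Generate independent levels $R^{(1)},\ldots,R^{(n)}$ in one of two ways.
\begin{enumerate}[(i)]
\item \emph{Stratified sampling.} Draw $U^{(j)}$ uniformly from the
stratum $\big(\frac{j-1}n,\frac jn\big)$, and set $R^{(j)}=i$ if
$U^{(j)}\in(F(i-1),F(i)]$.
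\item \emph{Residual sampling.} For each $i$, set $\lfloor np_i\rfloor$
of the levels equal to $i$ deterministically. Draw the remaining
$r:=n-\sum_i\lfloor np_i\rfloor$ levels, if any, with probabilities
$(np_i-\lfloor np_i\rfloor)/r$.
\end{enumerate}
With `$*$' denoting either scheme, the \emph{single term estimator}
$Z_*^{(n)}$ and the \emph{sum estimator} $Z_{\Sigma,*}^{(n)}$ are given
by \eqref{eq:Z} with, respectively,\footnote{The deterministic part of
$N_i$ in the residual sum estimator is thus
$\sum_{k\ge i}\lfloor np_k\rfloor$. This sum is misprinted in
Definition~15 of the arXiv version of \citet{vihola}; the estimator above
is the one analysed in its Appendices C and D.}
\[
  N_i=\sum_{j=1}^n\ind{R^{(j)}=i}
  \qquad\text{and}\qquad
  N_i=\sum_{j=1}^n\ind{R^{(j)}\ge i}.
\]
\end{definition}

Both schemes satisfy
\begin{equation}
  \sum_{j=1}^n\P(R^{(j)}=i)=np_i,
  \label{eq:marginal}
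\end{equation}
so $\mu_i=np_i$ for the single term estimator and $\mu_i=n\tilde p_i$ for
the sum estimator. The hypotheses below are Conditions 2 and 4 of
\citet{vihola}.

\begin{condition}
\label{cond:single}
All $p_i$ are positive, the $\Delta_i$ are independent, and
$\sum_{i\ge1}\E\Delta_i^2/p_i<\infty$.
\end{condition}

\begin{condition}
\label{cond:sum}
All $\tilde p_i$ are positive, and one of the following holds.
\begin{enumerate}[(i)]
\item (Coupled sum) $\Delta_i=Y_i-Y_{i-1}$ and
$\sum_{i\ge1}\E(Y-Y_{i-1})^2/\tilde p_i<\infty$.
\item (Independent sum) The $\Delta_i$ are independent and
\[
  \sum_{i\ge1}\frac{\var(\Delta_i)+(\E Y-\E Y_{i-1})^2}{\tilde p_i}
  <\infty.
\]
\end{enumerate}
\end{condition}

\section{Limiting variance}
\label{sec:main}

\begin{theorem}
\label{thm:main}
The following hold for both stratified and residual sampling.
\begin{enumerate}[(i)]
\item Under Condition~\ref{cond:single},
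\[
  \lim_{n\to\infty}n\,\var(Z^{(n)}_\ml)
  =\lim_{n\to\infty}n\,\var(Z^{(n)}_*)
  =\sum_{i\ge1}\frac{\var(\Delta_i)}{p_i}.
\]
\item Under Condition~\ref{cond:sum}~(i),
\[
  \lim_{n\to\infty}n\,\var(Z^{(n)}_{\Sigma,\ml})
  =\lim_{n\to\infty}n\,\var(Z^{(n)}_{\Sigma,*})
  =\sum_{i\ge1}\frac{\var(Y-Y_{i-1})-\var(Y-Y_i)}{\tilde p_i}.
\]
\item Under Condition~\ref{cond:sum}~(ii),
\[
  \lim_{n\to\infty}n\,\var(Z^{(n)}_{\Sigma,\ml})
  =\lim_{n\to\infty}n\,\var(Z^{(n)}_{\Sigma,*})
  =\sum_{i\ge1}\frac{\var(\Delta_i)}{\tilde p_i}.
\]
\end{enumerate}
\end{theorem}

\noindent Appendix~\ref{app:proof} contains the proof. In each case, we
write $\sigma^2$ for the series on the right.

\begin{remark}
Theorem~\ref{thm:main} is Theorem 19 of \citet{vihola}, except that the
MLMC limit in (ii) is stated there under the further assumption
$\sum_i\sup_{k\ge i}\var(Y-Y_{k-1})/\tilde p_k<\infty$. This does not
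follow from Condition~\ref{cond:sum}~(i). For example, let $Y$ be a
symmetric random sign and $Y-Y_{k-1}=\sqrt{a_k\tilde p_k}\,Y$, where
$a_k=1/k$ if $k$ is a perfect square and $a_k=0$ otherwise. Then
$\sum_ka_k<\infty$, but $\sup_{k\ge i}a_k\ge1/(4i)$.
\end{remark}

\begin{remark}
The proof also shows that each unbiased estimator $Z$ in
Theorem~\ref{thm:main} satisfies, for every $n\ge1$,
\[
  0\le n\,\var(Z)-\sigma^2
  \le\sum_{i\ge1}\Big(p_i\wedge\frac2n\Big)g(i)^2,
\]
where $g$, given in \eqref{eq:g}, involves only $(p_i)$ and the means
$\E\Delta_i$.
\end{remark}

\section{Discussion}
\label{sec:disc}

The limits agree because the noise of the samples is determined by the
means $\mu_i$, and those of MLMC differ from those of the unbiased
schemes only by rounding. The expected costs agree asymptotically for the
same reason \citep[Propositions 21--22]{vihola}.

Apart from the last paragraph of Appendix~\ref{app:proof}, the proof uses
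nothing about the joint law of the levels except \eqref{eq:marginal}. Any
scheme with this property, including independent and systematic sampling,
therefore satisfies
\[
  n\,\var(Z)=\sigma^2+\frac1n\var\bigg(\sum_{j=1}^ng(R^{(j)})\bigg).
\]
No such scheme can improve on $\sigma^2$, at any sample size. We do not
address when the last term vanishes for systematic sampling.

\appendix

\section{Orthogonality lemma}
\label{app:orth}

Let $(D_i)_{i\ge0}$ be square integrable, with $v_i:=\E D_i^2$, and let
$(D_i^{(j)})_{i\ge0}$, $j\ge1$, be independent copies of this sequence.
Let $N_1\ge N_2\ge\cdots\ge0$ be bounded random integers, independent of
the copies, with means $\mu_i$. Whenever the denominators are positive,
write
\[
  A_iD_k:=\frac1{\mu_i}\sum_{j=1}^{N_i}D_k^{(j)}
  \qquad\text{and}\qquad
  S_m:=\sum_{i=1}^m(A_iD_{i-1}-A_iD_i).
\]

\begin{lemma}
\label{lem:orth}
Suppose that all $D_i$ are centred, or that $N_1\le1$.
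\begin{enumerate}[(i)]
\item If $\mu_m>0$, then
\[
  \E(A_mD_m)^2=\frac{v_m}{\mu_m}
  \qquad\text{and}\qquad
  \E(S_m+A_mD_m)^2=\sum_{i=1}^m\frac{v_{i-1}-v_i}{\mu_i}+\frac{v_m}{\mu_m}.
\]
\item If all $\mu_i>0$, $\sum_iv_{i-1}/\mu_i<\infty$, and almost surely
$N_i=0$ for large $i$, then
\[
  \E S_\infty^2=\sum_{i\ge1}\frac{v_{i-1}-v_i}{\mu_i}<\infty.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Put $w_i:=1/\mu_i$, $w_0:=0$ and $A_0:=0$. Let $V,W$ be any of
$D_0,D_1,\ldots$, and expand the product $(A_iV)(A_kW)$. Terms involving
two different copies have mean zero in the centred case, and are absent
if $N_1\le1$. There are $N_i\wedge N_k=N_{\max\{i,k\}}$ other terms, so
\begin{equation}
  \E[(A_iV)(A_kW)]=w_{i\wedge k}\,\E(VW),\qquad 0\le i,k\le m.
  \label{eq:cov}
\end{equation}
This gives the first identity in (i). Summation by parts yields
\[
  S_m+A_mD_m=\sum_{i=1}^m\eta_i,
  \qquad\text{where}\qquad \eta_i:=A_iD_{i-1}-A_{i-1}D_{i-1}.
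\]
By \eqref{eq:cov}, $\E\eta_i^2=(w_i-w_{i-1})v_{i-1}$, and for $i<k$,
\[
  \E(\eta_i\eta_k)=(w_i-w_i-w_{i-1}+w_{i-1})\,\E(D_{i-1}D_{k-1})=0.
\]
Hence $\E(S_m+A_mD_m)^2=\sum_{i=1}^m(w_i-w_{i-1})v_{i-1}$, which
rearranges to the second identity.

In (ii), $\sum_i\E\eta_i^2\le\sum_iw_iv_{i-1}<\infty$, so the orthogonal
series $\sum_i\eta_i$ converges in $L^2$. Its sum is $S_\infty$, because
$S_m+A_mD_m=S_\infty$ as soon as $N_m=0$. Now let $m\to\infty$ in (i),
noting that $w_mv_m\le w_{m+1}v_m\to0$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}
\label{app:proof}

Let $Z$ be any of the estimators in the theorem. Put $q_i:=p_i$ in case
(i) and $q_i:=\tilde p_i$ in cases (ii) and (iii). Then $\mu_i=nq_i$ for
the unbiased estimators, while for MLMC $\mu_i=\lfloor nq_i\rfloor$, so
that
\begin{equation}
  \frac n{\mu_i}\le\frac2{q_i}\quad\text{whenever }\mu_i>0,
  \qquad\text{and}\qquad
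  \frac n{\mu_i}\to\frac1{q_i}\quad\text{as }n\to\infty.
  \label{eq:round}
\end{equation}
Write $Z=S+M$, where
\[
  S:=\sum_{i:\,\mu_i>0}\frac1{\mu_i}\sum_{j=1}^{N_i}
     \big(\Delta_i^{(j)}-\E\Delta_i\big)
  \qquad\text{and}\qquad
  M:=\sum_{i:\,\mu_i>0}\frac{N_i}{\mu_i}\,\E\Delta_i .
\]
Both are shown below to be square integrable. Given $N$, the variable $S$
is centred and $M$ is constant, so $\var(Z)=\E S^2+\var(M)$. It suffices
to prove that $n\,\E S^2\to\sigma^2$ and $n\,\var(M)\to0$.

\subsection*{The term $S$}
In cases (i) and (iii) all $\Delta_i^{(j)}$ are independent, and
conditioning on $N$ gives
$\E S^2=\sum_{i:\,\mu_i>0}\var(\Delta_i)/\mu_i$. Thus
$n\,\E S^2=\sigma^2$ for the unbiased estimators, and
$n\,\E S^2\to\sigma^2$ for MLMC by \eqref{eq:round} and dominated
convergence.

In case (ii), take $D_i:=Y-Y_i-\E(Y-Y_i)$, so that
$D_{i-1}-D_i=\Delta_i-\E\Delta_i$ and $v_i=\var(Y-Y_i)$. (As
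$Y=\sum_i\Delta_i$ in $L^2$, each copy of $(\Delta_i)$ determines a copy
of $(D_i)$.) Since $\tilde p_i$ is non-increasing,
Condition~\ref{cond:sum}~(i) gives
\begin{equation}
  \sum_{i\ge1}\frac{v_{i-1}+v_i}{\tilde p_i}<\infty.
  \label{eq:dom}
\end{equation}
For the unbiased estimators $S=S_\infty$, and Lemma~\ref{lem:orth}~(ii)
states that $n\,\E S^2=\sigma^2$. For MLMC $S=S_m$, where
$m:=\max\{i:\mu_i>0\}$ tends to infinity with $n$. By
Lemma~\ref{lem:orth}~(i), \eqref{eq:round}, \eqref{eq:dom} and dominated
convergence,
\[
  n\,\E(A_mD_m)^2\le\frac{2v_m}{\tilde p_m}\to0
  \qquad\text{and}\qquad
  n\,\E(S+A_mD_m)^2\to\sigma^2 .
\]
The triangle inequality in $L^2$ gives $n\,\E S^2\to\sigma^2$.

\subsection*{The term $M$}
For MLMC, $M$ is constant. For the unbiased estimators,
$M=n^{-1}\sum_{j=1}^ng(R^{(j)})$, where
\begin{equation}
  g(i):=\frac{\E\Delta_i}{p_i}\ \text{ in case (i)},
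  \qquad
  g(i):=\sum_{k=1}^i\frac{\E\Delta_k}{\tilde p_k}
  \ \text{ in cases (ii) and (iii)}.
  \label{eq:g}
\end{equation}
We have $\sum_ip_ig(i)^2<\infty$. In case (i), this holds because
$p_ig(i)^2\le\E\Delta_i^2/p_i$. In the other two cases,
$\sum_i(\E Y-\E Y_{i-1})^2/\tilde p_i<\infty$ by
Condition~\ref{cond:sum}. Lemma~\ref{lem:orth}~(ii) therefore applies to
the constants $D_i=\E Y-\E Y_i$ and the sample sizes $\ind{R\ge i}$, with
$R\sim(p_i)$, and shows that $S_\infty=g(R)$ is square integrable.

Finally, let $J$ be the set of $j$ for which $R^{(j)}$ is not almost
surely constant, and put $\rho_i:=\sum_{j\in J}\P(R^{(j)}=i)$. By
\eqref{eq:marginal}, $\rho_i\le np_i$. Also $\rho_i\le2$. Indeed, in
residual sampling $\rho_i\le np_i-\lfloor np_i\rfloor<1$. In stratified
sampling, a stratum contributes to $\rho_i$ only if it meets the interval
$(F(i-1),F(i)]$ without lying inside it. It must then contain an endpoint
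of the interval, and at most two strata do so. As the levels are
independent,
\[
  n\,\var(M)=\frac1n\sum_{j\in J}\var\big(g(R^{(j)})\big)
  \le\sum_{i\ge1}\frac{\rho_i}n\,g(i)^2
  \le\sum_{i\ge1}\Big(p_i\wedge\frac2n\Big)g(i)^2,
\]
which tends to zero by dominated convergence. \qed

\begin{thebibliography}{10}

\bibitem[Douc et~al.(2005)]{douc}
R.~Douc, O.~Capp\'e and E.~Moulines.
Comparison of resampling schemes for particle filtering.
In \emph{Proc.\ 4th International Symposium on Image and Signal
Processing and Analysis}, 64--69, 2005.

\bibitem[Giles(2008)]{giles}
M.~B. Giles.
Multilevel Monte Carlo path simulation.
\emph{Oper.\ Res.}, 56(3):607--617, 2008.

\bibitem[Glasserman et~al.(1999)]{ghs}
P.~Glasserman, P.~Heidelberger and P.~Shahabuddin.
Asymptotically optimal importance sampling and stratification for pricing
path-dependent options.
\emph{Math.\ Finance}, 9(2):117--152, 1999.

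\bibitem[Heinrich(2001)]{heinrich}
S.~Heinrich.
Multilevel Monte Carlo methods.
In \emph{Large-Scale Scientific Computing}, Lecture Notes in Comput.\
Sci.\ 2179, 58--67. Springer, 2001.

\bibitem[Kahal\'e(2019)]{kahale}
N.~Kahal\'e.
Optimal unbiased estimators via convex hulls.
Preprint arXiv:1909.02876, 2019.

\bibitem[McLeish(2011)]{mcleish}
D.~McLeish.
A general method for debiasing a Monte Carlo estimator.
\emph{Monte Carlo Methods Appl.}, 17(4):301--315, 2011.

\bibitem[Peherstorfer et~al.(2016)]{pwg}
B.~Peherstorfer, K.~Willcox and M.~Gunzburger.
Optimal model management for multifidelity Monte Carlo estimation.
\emph{SIAM J.\ Sci.\ Comput.}, 38(5):A3163--A3194, 2016.

\bibitem[Rhee and Glynn(2015)]{rhee-glynn}
C.-H. Rhee and P.~W. Glynn.
Unbiased estimation with square root convergence for SDE models.
\emph{Oper.\ Res.}, 63(5):1026--1043, 2015.

\bibitem[Vihola(2018)]{vihola}
M.~Vihola.
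Unbiased estimators and multilevel Monte Carlo.
\emph{Oper.\ Res.}, 66(2):448--462, 2018. arXiv:1512.01022.

\bibitem[Zheng and Glynn(2017)]{zheng-glynn}
Z.~Zheng and P.~W. Glynn.
A CLT for infinitely stratified estimators, with applications to debiased
MLMC.
\emph{ESAIM Proc.\ Surveys}, 59:104--114, 2017.

\end{thebibliography}

\end{document}
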